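\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\boxit}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}
\newcommand{\blem}[2]{\boxit{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\bthm}[2]{\boxit{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newcommand{\balg}[3]{\refstepcounter{algo}\label{#1}\boxit{{\bf Algorithm \thealgo: #2}#3}}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\tg}{\widetilde{g}}
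\newcommand{\hchi}{\widehat{\chi}}
\newcommand{\kB}{\kappa_{\rm B}}
\newcommand{\kex}{\kappa_{\rm exact}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\Lp}[1]{\left\|#1\right\|_{L^p}}
\newcommand{\al}[1]{{\footnotesize\sf #1}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\average}{average}

\title{Complexity of Adagrad for nonconvex optimization problems\\
with bound constraints and unreliable gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gratton, Jerad and Toint have shown that a trust-region version of Adagrad,
which uses no function values, solves nonconvex bound-constrained problems to
first-order accuracy $\epsilon$ in $\calO(\epsilon^{-2})$ iterations when
gradients are exact. This bound is extended here to random oracles for which,
in each component, the quantiles near the median lie within a constant factor
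of the true derivative. The noise may be biased, need not have any finite
moment and need not vanish at the solution. Almost half of the entries may be
arbitrary. The extension uses a simple filter and one sample per iteration,
requires no knowledge of the problem or of the noise, and allows curvature
information. It holds in expectation and with high probability, with no
logarithmic factor in $\epsilon$. Without the filter, the rate fails under
relative Gaussian noise of any positive level. For exact gradients, the
constant in the original bound is also replaced by one that Adagrad attains,
up to an absolute factor, in every dimension.
\end{abstract}

\section{Introduction}

Adagrad \cite{DHS11,MS10} chooses its stepsizes without looking at the value
of the objective function. Methods of this type, known as OFFO
(objective-function-free optimization) methods, are attractive mainly because
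they contain no comparison of function values that noise could upset. Gratton,
Jerad and Toint \cite{GJT24}, building on \cite{GJT22}, extended Adagrad to
nonconvex problems with bounds on the variables and allowed it to use
second-order models. Their main result \cite[Theorem~3.1]{GJT24} is that the
resulting algorithm, \al{ASTR1B}, satisfies
\begin{equation}\label{rate}
\average_{j\in\{0,\ldots,k\}}\|\chi_j\|^2\le\frac{\kappa}{k+1},
\end{equation}
where $\chi_j$ measures criticality at the $j$-th iterate. At most
$\calO(\epsilon^{-2})$ iterations are therefore needed to obtain
$\|\chi_j\|\le\epsilon$. The theorem assumes exact gradients. In the
experiments of \cite{GJT24}, however, each entry of the gradient is multiplied
by a Gaussian variable of mean one. Our purpose is to prove \eqref{rate} for a
class of oracles that contains this one and many far less reliable ones.

Relative noise is well understood when there are no constraints. It then
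disappears with the gradient, and Adagrad-like methods essentially retain
their deterministic rate \cite{Faw22,WZMC23}. Bounds change the situation,
because the derivative with respect to an active variable is usually nonzero
at a solution, and so is its noise. The available theories do not yield
\eqref{rate} in that case. Bellavia, Gratton, Morini and Toint \cite{BGMT25}
prove an $\calO(\epsilon^{-2})$ bound for a stochastic relative of
\al{ASTR1B}, but they require the error along the step to be of the order of
the squared steplength, and need a further condition to control the true
criticality measure. They also point out that unbiasedness alone may not
suffice. Analyses that accept persistent noise give the order $\epsilon^{-4}$
up to logarithms \cite{AMC21}, or leave a residual error unless the batch size
grows \cite{WY26}.

A second line of work concerns oracles that are only accurate with some
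probability. Trust-region and linesearch methods tolerate them
\cite{BSV14}, with complexity $\calO(\epsilon^{-2})$ \cite{CS18,GRVZ18},
because function values allow bad steps to be rejected. An OFFO method has no
such protection. The closest result without function values known to us is
that of Safaryan and Richt\'arik \cite{SR21}, who analyze sign descent when
each sign is correct with probability above one half. It concerns the best
iterate for unconstrained problems, and loses a logarithmic factor unless the
stepsize is chosen from the number of iterations.

We show that \eqref{rate} holds for the \emph{true} criticality measure as
soon as the central quantiles of each entry of the sampled gradient are
correct up to a constant factor (Theorem~\ref{th:main}). Nothing is assumed
about the tails, the mean or the dependence between entries. To achieve this,
we pass the samples through a filter before giving them to \al{ASTR1B}, and we
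keep the step in the orthant of the first-order step. The method draws one
sample per iteration and is given neither $\epsilon$ nor any constant of the
problem or of the oracle. Some modification is necessary: for the unfiltered
algorithm, the left-hand side of \eqref{rate} need not even tend to zero under
the noise used in \cite{GJT24} (Theorem~\ref{th:fail}). Means or medians of
batches of fixed size do not repair this.

Estimating a quantile by bounded increments goes back to Robbins and Monro
\cite{RM51}. Clipping a gradient around its previous estimate is used in
\cite{KHJ21}, and its link with median tracking is studied in \cite{SGSG24}.
What is new here, as far as we know, is to clip the \emph{square root} of the
gradient at a level given by a slowly decaying envelope of the past
steplengths, together with the resulting error bound (Lemma~\ref{lem:filter}).

Our analysis also improves the constant in \eqref{rate} for the original
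algorithm. In \cite{GJT24}, $\kappa$ is exponential in the initial gap. The
analysis of \cite{BGMT25} removes the exponential for a related measure, but
keeps a negative power of the initial weight and a logarithm of the dimension.
We remove both, and show that Adagrad attains the new constant up to an
absolute factor. The latter result extends to every dimension, for the
Euclidean norm, the noiseless part of a univariate lower bound of Liu
\cite{Liu26}; see also \cite{JMM24} for bounds in the $\ell_1$ norm.

Section~\ref{sec:algo} states the algorithm for an arbitrary gradient estimate
and proves two basic lemmas. Section~\ref{sec:exact} treats exact gradients.
The filter and the main theorem are presented in Section~\ref{sec:noise}, and
Section~\ref{sec:need} examines the need for the filter and for our assumption
on the oracle. Section~\ref{sec:concl} concludes. The two longer proofs are in
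the appendices.

\section{Bound-constrained minimization with estimated gradients}\label{sec:algo}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\calF}f(x),\qquad
\calF=\{x\in\R^n\mid \ell_i\le x_i\le u_i,\ i=1,\ldots,n\},
\end{equation}
where $\calF$ is nonempty and the bounds may be infinite. The norm $\|\cdot\|$
is Euclidean. Our assumptions on $f$ are those of \cite{GJT24}.
\begin{description}
\item[AS.1:] $f$ has a continuous gradient $g$.
\item[AS.2:] For some $L>0$, $\|g(x)-g(x')\|\le L\|x-x'\|$ whenever $x,x'\in\calF$.
\item[AS.3:] $f$ is bounded below on $\calF$ by a constant $\flow$.
\end{description}
We write $\Gamma_0=f(x_0)-\flow$ and $g_k=g(x_k)$. In a double subscript, the
first index denotes the component and the second the iteration.

For $x\in\calF$ and $t\in\R$, let
\[
r_i(x,t)=\begin{cases}x_i-\ell_i&\text{if }t\ge0,\\ u_i-x_i&\text{if }t<0,\end{cases}
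\qquad\text{and}\qquad
\chi_i(x,t)=|t|\min[1,r_i(x,t)].
\]
The criticality measure of \cite{GJT24} is the vector $\chi_k$ with entries
$\chi_{i,k}=\chi_i(x_k,g_{i,k})$, and $x_k$ is $\epsilon$-critical if
$\|\chi_k\|\le\epsilon$. In the absence of bounds, $\|\chi_k\|=\|g_k\|$. The
definition immediately gives
\begin{equation}\label{chiprop}
|\chi_i(x,t)-\chi_i(x,t')|\le|t-t'|
\quad\text{and}\quad
\chi_i(x,t)\le\theta\,\chi_i(x,\alpha t)\quad(\theta\ge1,\ \alpha\ge1/\theta).
\end{equation}
Algorithm~\ref{alg:astr} is the \al{ASTR1B} method of \cite{GJT24} with its
Adagrad-like weights, written for an estimate $\hg_k$ of $g_k$.

\balg{alg:astr}{{\sf ASTR1B} with estimated gradients}{
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\calF$ and
$\tau,\vartheta,\varsigma\in(0,1]$, and let $k=0$.
\item[Step 1: Trust region.] Obtain $\hg_k$. For each $i$, set
$\hchi_{i,k}=\chi_i(x_k,\hg_{i,k})$ and
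\begin{equation}\label{weights}
v_{i,k}=\Big(\varsigma+\sum_{j=0}^k\hchi_{i,j}^2\Big)^{1/2},\qquad
w_{i,k}\in[\sqrt{\vartheta}\,v_{i,k},v_{i,k}],\qquad
\Delta_{i,k}=\frac{\hchi_{i,k}}{w_{i,k}}.
\end{equation}
\item[Step 2: Model.] Choose a symmetric matrix $B_k$ and let
$m_k(s)=\hg_k^Ts+\frac12s^TB_ks$.
\item[Step 3: Step.] Set
$s^L_{i,k}=-\sgn(\hg_{i,k})\min[\Delta_{i,k},r_i(x_k,\hg_{i,k})]$ for each $i$,
and let $s_k^Q$ minimize $m_k$ on the segment from $0$ to $s_k^L$. Choose $s_k$ with
\begin{equation}\label{step}
x_k+s_k\in\calF,\qquad |s_{i,k}|\le\Delta_{i,k}\ \ (i=1,\ldots,n),\qquad
m_k(s_k)\le\tau\,m_k(s_k^Q).
\end{equation}
\item[Step 4: Update.] Set $x_{k+1}=x_k+s_k$, replace $k$ by $k+1$ and go to Step~1.
\end{description}}

The matrices $B_k$ are only required to be bounded.
\begin{description}
\item[AS.4:] For some $\kB\ge0$, $\|B_k\|\le\kB$ at every iteration.
\end{description}
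When the gradient is inexact, we also ask that
\begin{equation}\label{orthant}
\hg_{i,k}\,s_{i,k}\le0\qquad(i=1,\ldots,n,\ k\ge0).
\end{equation}
This only shrinks the box in which the model is reduced. The choice
$s_k=s_k^Q$ always satisfies both \eqref{step} and \eqref{orthant}.

An estimate that is wrong by a bounded positive factor turns out to be
harmless. Given $\theta\ge1$, we therefore define the \emph{excess error}
$e_k$ by
\begin{equation}\label{excess}
e_{i,k}=\min_{1/\theta\le\alpha\le\theta}|\hg_{i,k}-\alpha g_{i,k}|,
\end{equation}
and we base the analysis on the three sums
\[
T_k=\sum_{j=0}^k\sum_{i=1}^n\frac{\hchi_{i,j}^2}{v_{i,j}},\qquad
Q_k=\sum_{j=0}^k\|\Delta_j\|^2,\qquad
W_k=\sum_{j=0}^k\|e_j\|^2.
\]
The next two lemmas hold for any sequence of estimates. The first plays the
role of \cite[Lemmas~2.1 and~2.2]{GJT24}. It compares $s_k^Q$ directly with
$s_k^L$, which avoids a loss depending on $\varsigma$ and $\kB$.

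\blem{lem:decr}{Let AS.1--AS.4 hold, and assume that $\theta=1$ or that
\eqref{orthant} holds. Then, for all $k\ge0$,
\begin{equation}\label{decr}
\frac{\tau}{\theta}\,T_k\le\Gamma_0+(\kB+L)Q_k+\theta\sqrt{W_kQ_k}.
\end{equation}}

\begin{proof}
We have $\min[\Delta,r]\ge\min[1,r]\min[1,\Delta]$ for all $\Delta,r\ge0$, and
\eqref{weights} gives $\hchi_{i,j}/v_{i,j}\le\min[1,\Delta_{i,j}]$. Hence
\begin{equation}\label{lindecr}
-\hg_{i,j}s^L_{i,j}\ge\hchi_{i,j}\min[1,\Delta_{i,j}]\ge\frac{\hchi_{i,j}^2}{v_{i,j}}.
\end{equation}
Moreover $m_j(s_j)\le\tau m_j(s_j^Q)\le\tau m_j(s_j^L)$, and both $s_j$ and
$s_j^L$ have norm at most $\|\Delta_j\|$. AS.4 then yields
\begin{equation}\label{moddecr}
\hg_j^Ts_j\le\tau\,\hg_j^Ts_j^L+\kB\|\Delta_j\|^2
\le-\tau\sum_{i=1}^n\frac{\hchi_{i,j}^2}{v_{i,j}}+\kB\|\Delta_j\|^2.
\end{equation}
If $\alpha$ attains the minimum defining $e_{i,j}$, then
\[
g_{i,j}s_{i,j}\le\frac{\hg_{i,j}s_{i,j}}{\alpha}+\frac{e_{i,j}|s_{i,j}|}{\alpha}
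\le\frac{\hg_{i,j}s_{i,j}}{\theta}+\theta\,e_{i,j}\Delta_{i,j},
\]
where the second inequality uses \eqref{orthant} unless $\alpha=\theta=1$.
Together with AS.2 and \eqref{moddecr}, this gives
\[
f(x_{j+1})-f(x_j)\le g_j^Ts_j+\frac L2\|s_j\|^2
\le-\frac{\tau}{\theta}\sum_{i=1}^n\frac{\hchi_{i,j}^2}{v_{i,j}}
+(\kB+L)\|\Delta_j\|^2+\theta\|e_j\|\,\|\Delta_j\|.
\]
We sum over $j\le k$ and use AS.3 and the Cauchy--Schwarz inequality.
\end{proof}

The second lemma applies the usual logarithmic estimate for Adagrad
\cite{WWB19}, but only while the weights are small.

\blem{lem:weights}{For all $k\ge0$ and all $M>0$,
\begin{equation}\label{Qbound}
\vartheta Q_k\le n\log\Big(1+\frac{M^2}{\varsigma}\Big)+\frac{T_k}{M}
\end{equation}
and
\begin{equation}\label{chibound}
\Big(\sum_{j=0}^k\|\chi_j\|^2\Big)^{1/2}\le\theta\big(\sqrt{\varsigma}+T_k+\sqrt{W_k}\big).
\end{equation}}

\begin{proof}
By \eqref{weights}, $\vartheta\Delta_{i,j}^2\le\hchi_{i,j}^2/v_{i,j}^2$. The
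terms with $v_{i,j}>M$ thus contribute at most $T_k/M$ to $\vartheta Q_k$. For
fixed $i$, the other indices $j$ form an initial segment. With
$v_{i,-1}^2=\varsigma$, we have
$\hchi_{i,j}^2/v_{i,j}^2\le\log(v_{i,j}^2/v_{i,j-1}^2)$, so this segment
contributes at most $\log(1+M^2/\varsigma)$. This proves \eqref{Qbound}.

Now let $S=\sum_{j\le k}\|\hchi_j\|^2$. Since $v_{i,j}\le\sqrt{\varsigma+S}$,
we have $T_k\ge S/\sqrt{\varsigma+S}\ge\sqrt S-\sqrt\varsigma$. Also,
\eqref{chiprop} and \eqref{excess} give
$\chi_{i,j}\le\theta(\hchi_{i,j}+e_{i,j})$. The triangle inequality then
yields \eqref{chibound}.
\end{proof}

\section{Adagrad with bound constraints and exact gradients}\label{sec:exact}

When $\hg_k=g_k$, Algorithm~\ref{alg:astr} is the method covered by
\cite[Theorem~3.1]{GJT24}, and condition \eqref{orthant} is not needed.

\bthm{th:exact}{Let AS.1--AS.4 hold and let $\hg_k=g_k$ for all $k$. Then
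\eqref{rate} holds for all $k\ge0$ with $\kappa$ equal to
\begin{equation}\label{kex}
\kex=\left[\sqrt\varsigma+\frac{2\Gamma_0}{\tau}
+nM_0\log\Big(1+\frac{M_0^2}{\varsigma}\Big)\right]^2,
\quad\text{where}\quad M_0=\frac{2(\kB+L)}{\tau\vartheta}.
\end{equation}}

\begin{proof}
Take $\theta=1$, so that $W_k=0$. Then \eqref{decr} and \eqref{Qbound} give
\[
T_k\le\frac{\Gamma_0}{\tau}+\frac{M_0}{2}\,\vartheta Q_k
\le\frac{\Gamma_0}{\tau}+\frac{nM_0}{2}\log\Big(1+\frac{M_0^2}{\varsigma}\Big)+\frac{T_k}{2}.
\]
We solve for $T_k$ and substitute in \eqref{chibound}.
\end{proof}

The sharpness result of \cite{GJT24} concerns the order in $k$. The next
theorem shows that the dependence of \eqref{kex} on $n$, $L$, $\Gamma_0$ and
$\varsigma$ is also sharp, including the logarithm.

\bthm{th:sharp}{Let $n\ge1$, $\varsigma\in(0,1]$, $L\ge32\sqrt\varsigma$ and
$\Gamma_0>0$. Consider Algorithm~\ref{alg:astr} with $\calF=\R^n$, $x_0=0$,
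exact gradients, $\kB=0$ and $\tau=\vartheta=1$, which is Adagrad. For every
sufficiently small $\epsilon>0$, there is a function $f\ge0$ with
$f(0)=\Gamma_0$ and $L$-Lipschitz gradient such that $\|\chi_k\|>\epsilon$ for
all $k\le10^{-8}\kex\,\epsilon^{-2}$.}

\begin{proof}
See Appendix~\ref{app:sharp}. In the example, each of the $n$ variables first
raises $f$ by an amount of order $L\log(L^2/\varsigma)$, and a single variable
must then undo a fixed fraction of the total.
\end{proof}

\section{Adagrad with bound constraints and unreliable gradients}\label{sec:noise}

We now assume that iteration $k$ only has access to one random vector
$\tg_k\in\R^n$. Let $\calA_k$ be the $\sigma$-algebra of everything that
precedes the drawing of $\tg_k$, so that $x_k$ is $\calA_k$-measurable, and
let $\Prob_k$ and $\E_k$ denote conditioning on $\calA_k$. The choices of
$w_k$, $B_k$ and $s_k$ may be random and may depend on $\tg_k$. We define
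$\sigma_0=1$ and $\sigma_k=\|s_{k-1}\|$ for $k\ge1$.
\begin{description}
\item[AS.5:] There are constants $\beta\ge1$, $\nu\ge0$ and
$\mu\in(0,\frac12]$ such that, for all $i$ and $k$, almost surely,
\[
\Prob_k\big[\tg_{i,k}\le\overline g_{i,k}+\nu\sigma_k\big]\ge\tfrac12+\mu
\quad\text{and}\quad
\Prob_k\big[\tg_{i,k}\ge\underline g_{i,k}-\nu\sigma_k\big]\ge\tfrac12+\mu,
\]
where $\overline g_{i,k}$ and $\underline g_{i,k}$ are the larger and the
smaller of $\beta g_{i,k}$ and $g_{i,k}/\beta$.
\end{description}
None of these constants is known to the algorithm. The following oracles
satisfy AS.5.
\begin{enumerate}
\item \emph{Relative noise of any level.} Let
$\tg_{i,k}=g_{i,k}(1+\rho\,\zeta_{i,k})$, where, given $\calA_k$, each
$\zeta_{i,k}$ has the law of a standard Gaussian variable $\zeta$, as in
\cite{GJT24}. Then AS.5 holds with $\beta=2$, $\nu=0$ and
$\mu=\frac12\Prob[\rho|\zeta|\le\frac12]$. The same is true if $\zeta$ is a
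standard Cauchy variable.
\item \emph{Corrupted entries.} Suppose that, for some $\rho<1$, each entry
satisfies $|\tg_{i,k}-g_{i,k}|\le\rho|g_{i,k}|+\nu\sigma_k$ with conditional
probability at least $\frac12+\mu$, and is arbitrary otherwise. Then AS.5
holds with $\beta=1/(1-\rho)$. The probability that the whole vector is
accurate may be exponentially small in $n$, or even zero.
\item \emph{Unbiased noise.} If the $i$-th entry of a sample has mean
$g_{i,k}$ and variance at most $\rho^2g_{i,k}^2$, Chebyshev's inequality shows
that the mean of $\lceil16\rho^2\rceil$ independent samples satisfies AS.5
with $\beta=2$, $\nu=0$ and $\mu=\frac14$.
\end{enumerate}

The filter works with the signed square root $\phi(t)=\sgn(t)\sqrt{|t|}$. This
function is odd and increasing, its inverse is $y\mapsto y|y|$, and
\begin{equation}\label{holder}
|\phi(t)-\phi(t')|\le\sqrt{2|t-t'|}.
\end{equation}

\balg{alg:filter}{Computation of $\hg_k$ in Step 1}{
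\par\smallskip\noindent
A constant $\omega>0$ is fixed, and $y_{-1}=0\in\R^n$.
\begin{description}
\item[Step 1a: Clipping level.] Set
\begin{equation}\label{hdef}
h_k=\max_{0\le j\le k}\sqrt{\frac{\omega\,\sigma_j}{k-j+1}}.
\end{equation}
\item[Step 1b: Estimate.] Draw $\tg_k$. For each $i$, let $y_{i,k}$ be the
point of $[y_{i,k-1}-h_k,\,y_{i,k-1}+h_k]$ nearest to $\phi(\tg_{i,k})$, and
set $\hg_{i,k}=y_{i,k}|y_{i,k}|$.
\end{description}}

The filter stores one vector and the past steplengths. If the samples are
exact and $\omega\ge\max[2L,\|g_0\|_\infty]$, then \eqref{holder} shows by
induction that clipping never occurs, and $\hg_k=g_k$. Our results hold for
every $\omega>0$.

The square root has the following purpose. It lets $\hg_{i,k}$ change in one
iteration by roughly the geometric mean of $|\hg_{i,k}|$ and the steplength.
When the derivative is large compared with the steplength, this is much more
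than the derivative itself can change, so the estimate keeps up. It is also
much less than the derivative, so bad samples do little harm. Both statements
remain true whatever $L$ and $\mu$ are. In the remaining case the error is of
the order of the steplength, which Adagrad absorbs as it would a larger
Lipschitz constant. The maximum in \eqref{hdef} prevents the filter from
freezing at a wrong value when the steps suddenly become small. The next lemma
makes this precise. We write $\Lp{X}=(\E|X|^p)^{1/p}$.

\blem{lem:filter}{Let AS.1, AS.2 and AS.5 hold, let $\hg_k$ be given by
Algorithm~\ref{alg:filter}, and take $\theta=2\beta$ in \eqref{excess}. Then,
for all $p\ge1$ and $N\ge0$,
\begin{equation}\label{filterbound}
\Lp{W_N}\le C_p^2\,\Lp{\sum_{k=0}^N\sigma_k^2},
\end{equation}
where
\begin{equation}\label{Cp}
C_p=6\cdot10^5\,\frac{\omega\sqrt{np}\,(p+\lambda)^3}{\mu^4}
\quad\text{and}\quad
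\lambda=\frac{\max[\beta L,\nu,\|g_0\|_\infty]}{\omega}.
\end{equation}}

\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

We can now prove our main result.

\bthm{th:main}{Let AS.1--AS.5 hold. Apply Algorithm~\ref{alg:astr} to problem
\eqref{problem}, with $\hg_k$ given by Algorithm~\ref{alg:filter} and with
steps satisfying \eqref{orthant}. For $p\ge1$, define
\[
M_p=\frac{4\beta(\kB+L+2\beta C_p)}{\tau\vartheta},\qquad
K_p=\frac{4\beta\Gamma_0}{\tau}+M_p\left[1+n\log\Big(1+\frac{M_p^2}{\varsigma}\Big)\right]
\]
and $\kappa_p=4\beta^2(\sqrt\varsigma+2K_p)^2$. Then
\begin{equation}\label{moments}
\Lp{\Big(\sum_{j=0}^\infty\|\chi_j\|^2\Big)^{1/2}}\le\sqrt{\kappa_p}.
\end{equation}
In particular, $\chi_k\to0$ almost surely and
\begin{equation}\label{mainrate}
\E\left[\average_{j\in\{0,\ldots,k\}}\|\chi_j\|^2\right]\le\frac{\kappa_2}{k+1}
\qquad(k\ge0).
\end{equation}
Moreover, for $\delta\in(0,1/{\rm e}]$, with probability at least $1-\delta$,
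\eqref{rate} holds for all $k$ simultaneously with
$\kappa={\rm e}^2\kappa_{\log(1/\delta)}$.}

\begin{proof}
Fix $k$ and let $\theta=2\beta$. Since $\|\Delta_j\|\le\sqrt{n/\vartheta}$,
the quantities $h_j$, $y_j$ and $\hg_j$ for $j\le k$ are bounded by
deterministic constants. All the norms below are therefore finite. Let
$q=1+\Lp{Q_k}$. As $\sum_{j\le k}\sigma_j^2\le1+Q_k$, Lemma~\ref{lem:filter}
gives $\Lp{W_k}\le C_p^2q$. By the Cauchy--Schwarz inequality and $q\ge1$,
\begin{equation}\label{Wnorms}
\Lp{\sqrt{W_kQ_k}}\le C_p\,q
\qquad\text{and}\qquad
\Lp{\sqrt{W_k}}\le C_p\,q.
\end{equation}
Taking norms in \eqref{decr}, and in \eqref{Qbound} with $M=M_p$, we obtain
\[
\Lp{T_k}\le\frac{2\beta\Gamma_0}{\tau}+\frac{M_p\vartheta q}{2}
\qquad\text{and}\qquad
M_p\vartheta q\le M_p\left[1+n\log\Big(1+\frac{M_p^2}{\varsigma}\Big)\right]+\Lp{T_k}.
\]
These two inequalities imply $\Lp{T_k}\le K_p$, and then
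$M_p\vartheta q\le2K_p$. Because $C_p\le\frac12\vartheta M_p$, the second part
of \eqref{Wnorms} gives $\Lp{\sqrt{W_k}}\le K_p$. Hence, by \eqref{chibound},
\[
\Lp{\Big(\sum_{j=0}^k\|\chi_j\|^2\Big)^{1/2}}\le2\beta(\sqrt\varsigma+2K_p),
\]
and \eqref{moments} follows by monotone convergence. The series is thus almost
surely finite, so that $\chi_k\to0$. The case $p=2$ gives \eqref{mainrate}.
Finally, Markov's inequality shows that the series exceeds
${\rm e}^2\kappa_p$ with probability at most ${\rm e}^{-p}$, and we choose
$p=\log(1/\delta)$.
\end{proof}

By \eqref{moments}, the expected number of iterates in the whole run that are
not $\epsilon$-critical is at most $\kappa_2\epsilon^{-2}$. As each iteration
draws one sample, the expected number of samples needed to reach an
$\epsilon$-critical point obeys the same bound. With probability $1-\delta$,
this number is $\calO(\epsilon^{-2}\log^8(1/\delta))$, even if the noise has no
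finite moment. The order $\epsilon^{-2}$ cannot be improved, since the filter
is inactive on the examples of Theorem~\ref{th:sharp} when $\omega\ge2L$. The
constant $\kappa_2$ is polynomially bounded in $n$, $L$, $\kB$, $\Gamma_0$,
$\|g_0\|_\infty$, $\beta$, $\nu$ and $1/\mu$. It is much larger than $\kex$,
and we do not claim that its exponents are optimal.

The method of \cite{BGMT25} and the December 2026 revision of \cite{GJT24}
also use the projected-gradient measure. In our notation, they take
$\chi_i(x,t)=\min[|t|,r_i(x,t)]$ and
$|s^L_{i,k}|=\min[\hchi_{i,k},\Delta_{i,k}]$. This measure satisfies
\eqref{chiprop}, and \eqref{lindecr} becomes
\[
-\hg_{i,j}s^L_{i,j}\ge\hchi_{i,j}^2\min[1,1/v_{i,j}]\ge\sqrt\varsigma\,\hchi_{i,j}^2/v_{i,j}.
\]
No other property of the measure was used. Theorems~\ref{th:exact}
and~\ref{th:main} therefore hold for this variant too, with $\tau$ replaced by
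$\tau\sqrt\varsigma$ in the constants.

\section{The need for the filter and for the assumption on the oracle}\label{sec:need}

Suppose that the samples are given directly to \al{ASTR1B}. Steps towards a
bound are damped by the distance to that bound, whereas steps away from it are
not. Occasional errors of sign then keep the iterates away from the solution.
The next result quantifies this effect, and complements the observation on
unbiased oracles made in \cite{BGMT25}. We write $t^-=\max[0,-t]$.

\bthm{th:fail}{Let $f(x)=x$ and $\calF=[0,2]$. Let $\zeta_0,\zeta_1,\ldots$ be
independent copies of a variable $\zeta$ with finite variance and
$\Prob[\zeta<0]>0$. Run Algorithm~\ref{alg:astr} with $\hg_k=\zeta_k$,
$B_k=0$, $\vartheta=1$ and $s_k=s_k^L$. Then, almost surely,
\[
\liminf_{k\to\infty}\ \average_{j\in\{0,\ldots,k\}}\chi_j\ \ge\ \frac{\E[\zeta^-]}{\E|\zeta|}\ >\ 0.
\]}

\begin{proof}
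We drop the component index and note that $\chi_j=\min[1,x_j]$. If
$\zeta_j\ge0$, then $v_js_j\ge-\zeta_j\chi_j$. If $\zeta_j<0$ and $x_j\le1$,
then $\hchi_j=|\zeta_j|$ and $\Delta_j\le1\le2-x_j$, so that
$v_js_j=|\zeta_j|$. If $\zeta_j<0$ and $x_j>1$, then $s_j\ge0$ and $\chi_j=1$.
In all cases, $v_js_j\ge\zeta_j^--|\zeta_j|\chi_j$. Since $v_j$ is
nondecreasing and $0\le x_j\le2$, summation by parts gives
\[
\sum_{j=0}^k\big(\zeta_j^--|\zeta_j|\chi_j\big)\le\sum_{j=0}^kv_j(x_{j+1}-x_j)
\le2v_k\le2\Big(\varsigma+\sum_{j=0}^k\zeta_j^2\Big)^{1/2}.
\]
We divide by $k+1$. By the strong law of large numbers, the right-hand side
then tends to zero and the average of the $\zeta_j^-$ tends to $\E[\zeta^-]$.
The variables $(|\zeta_j|-\E|\zeta|)\chi_j$ are martingale differences with
bounded variances, so their average also tends to zero almost surely. The
conclusion follows.
\end{proof}

The theorem applies to relative Gaussian noise of any level $\rho>0$, and also
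to the mean or the median of any fixed number of such samples. For single
samples, the lower bound is about $0.07$ when $\rho=1$. It is about
$2\cdot10^{-6}$ when $\rho=0.25$, so there is no conflict with the experiments
of \cite{GJT24}, which use $\rho\le0.25$ and $\epsilon=10^{-3}$.

Two features of AS.5 are needed by any algorithm that sees only the oracle.
The first is that $\mu$ be positive. Indeed, an oracle returning $\pm1$ with
equal probabilities satisfies AS.5 with $\mu=0$, $\beta=1$ and $\nu=0$ for
both $f(x)=x$ and $f(x)=-x$ on $[0,1]$. The iterates have the same law for the
two problems, and the two criticality measures are $x$ and $1-x$. Since
$x^2+(1-x)^2\ge\frac12$, a bound of the form \eqref{mainrate} fails for one of
them.

The second is that accuracy be measured entry by entry. Consider
$f(x)=x_1\pm\rho x_2$ on $[0,1]^2$, for any $\rho>0$. The constant oracle
$\tg=(1,0)^T$ satisfies $\|\tg-g\|\le\rho\|g\|$ for both signs. The second
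entries of the criticality measures are $\rho x_2$ and $\rho(1-x_2)$, and the
same argument applies.

\section{Conclusions}\label{sec:concl}

The $\calO(\epsilon^{-2})$ complexity of Adagrad with bounds and second-order
models does not depend on having accurate gradients. After a simple filter, it
is enough that the central quantiles of each entry be correct up to a constant
factor. The result covers the noise used in the experiments of \cite{GJT24},
under which the unfiltered method may fail to converge. For exact gradients,
we have also determined Adagrad's worst-case constant up to an absolute factor.

We have not determined the best dependence on $\mu$ and $n$ in the noisy case,
nor tested the filter numerically. It would also be interesting to know which
oracles allow the same order for OFFO methods with general constraints, such
as that of \cite{BGMT26}, where rescaling the entries of the gradient no
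longer preserves the critical points.

\appendix

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\paragraph{The ascent.}
Let $L'=L/4$ and $a_j=2^{j-m}L/32$ for $j=0,\ldots,m$. We take $m$ so large
that $a_0\le\sqrt\varsigma$ and $a_0^2/(4L')\le\Gamma_0/n$, and we set
$a_{m+1}=0$. Starting from $t_0=0$, define for $j\le m$
\[
v_j=\Big(\varsigma+\sum_{l=0}^ja_l^2\Big)^{1/2},\qquad
d_j=\frac{a_j}{v_j}\le1,\qquad t_{j+1}=t_j+d_j.
\]
Since $v_j^2\le\varsigma+\frac43a_j^2$, and both $\sqrt\varsigma$ and $a_j$
are at most $L'/8$, we have $v_j\le L'/4$.

We define a function $\psi$ by $\psi(0)=\Gamma_0/n$ and by a continuous,
piecewise linear derivative. This derivative vanishes outside
$(-a_0/L',t_{m+1})$, equals $-a_j$ at $t_j$, and equals $L'd_j$ at the
midpoint of $[t_j,t_{j+1}]$. Its slope on the first half of this interval is
$2(L'+v_j)$, and its slope on the second half is at most $2(L'+2v_j)$ in
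absolute value. Thus $\psi'$ is $3L'$-Lipschitz. Also,
\begin{equation}\label{gain}
\psi(t_{j+1})-\psi(t_j)=\frac{d_j}{4}\,(2L'd_j-a_j-a_{j+1})
\ge\frac{d_j^2}{4}\,(2L'-3v_j)\ge\frac{L'd_j^2}{4}.
\end{equation}
The minimum of $\psi$ on $[t_j,t_{j+1}]$ is therefore attained in the first
half, and is at least $\psi(t_j)-a_j^2/(4L')$. For $j=0$ this is nonnegative
by the choice of $m$. For $j\ge1$ it is nonnegative because \eqref{gain} gives
$\psi(t_j)\ge L'a_j^2/(16v_{j-1}^2)\ge a_j^2/L'$. Hence $\psi\ge0$ on $\R$.

Exactly $q=1+\lfloor\log_2(L/(32\sqrt\varsigma))\rfloor\ge1$ indices satisfy
$a_j\ge\sqrt\varsigma$, and $d_j^2\ge3/7$ for each of them. By \eqref{gain},
\[
H:=n\,\psi(t_{m+1})\ge\Gamma_0+\frac{3}{112}\,nLq.
\]
On the other hand, $M_0=2L$ and $L/\sqrt\varsigma<2^{q+5}$, so that
$\log(1+M_0^2/\varsigma)\le(2q+13)\log2\le11q$. It follows that
\begin{equation}\label{Hkex}
\sqrt{\kex}\le2\Gamma_0+23\,nLq\le1000\,H.
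\end{equation}

\paragraph{The descent.}
Let $\epsilon<\min[a_0,H/4]$ and $\alpha=2\epsilon/H$. Let $b$ equal one on
$(-\infty,t_m]$ and have a continuous, piecewise linear derivative. This
derivative goes from $0$ to $-\alpha$ on $[t_m,t_{m+1}]$, equals $-\alpha$ on
$J=[t_{m+1},t_{m+1}+1/(2\alpha)]$, returns to zero over the next unit
interval, and vanishes afterwards. Then $0\le\frac12-\alpha\le b\le1$. We set
\[
f(x)=b(x_1)\sum_{i=1}^n\psi(x_i),
\]
so that $f\ge0$ and $f(0)=\Gamma_0$. The functions $\psi$ and $\psi'$ are
bounded and independent of $\epsilon$, while $|b'|\le\alpha$ and $b'$ is
$(\alpha/d_m)$-Lipschitz. The gradient of $f$ thus has Lipschitz constant at
most $\frac34L+\calO(\epsilon)$, which is below $L$ for small $\epsilon$.

By induction, all the entries of the $j$-th iterate equal $t_j$ for
$j\le m+1$, and all the entries of $g_j$ equal $-a_j$ for $j\le m$. From
iteration $m+1$ on, the gradient is $(-2\epsilon,0,\ldots,0)^T$ as long as the
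first variable stays in $J$. The $l$-th step of this phase has length at most
$1/\sqrt l$, so $l$ steps cover a distance of at most $2\sqrt l$. As $J$ has
length $H/(4\epsilon)$, we obtain $\|g_k\|>\epsilon$ for all
$k\le H^2/(64\epsilon^2)$. Together with \eqref{Hkex}, this proves the
theorem. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

The level $h_k$ is $\calA_k$-measurable and satisfies
\begin{equation}\label{hprop}
\omega\sigma_k\le h_k^2,\qquad
h_k\ge\frac{h_l}{\sqrt{k-l+1}}\quad(l\le k),\qquad
\sum_{k=0}^Nh_k^4\le2\omega^2\sum_{k=0}^N\sigma_k^2.
\end{equation}
The first property is the case $j=k$ in \eqref{hdef}. The second follows from
$k-j+1\le(k-l+1)(l-j+1)$ for $j\le l\le k$. For the third, we bound the
maximum defining $h_k^4$ by a sum and use $\sum_{t\ge1}t^{-2}\le2$. We also
have $\omega/(k+1)\le h_k^2\le\omega\sqrt{n/\vartheta}$, so every random
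variable introduced below is bounded for $k\le N$.

In Steps 1 to 4 we fix a component $i$, omit its index, and estimate by how
much $y_k$ exceeds $z_k=\phi(\overline g_k)$. We use the notation
\[
\xi_k=\frac{y_k-y_{k-1}}{h_k}\in[-1,1],\qquad
c_0=1+\sqrt{2\lambda},\qquad
c=\frac{8(p+\lambda)}{\mu},\qquad
b_k=(3c)^6h_k^4.
\]
Since $\mu\le\frac12$ and $p\ge1$,
\begin{equation}\label{cineq}
c_0+1+\frac\lambda\mu\le3+\lambda+\frac\lambda\mu\le\frac{2(1+\lambda)}{\mu}\le c-\frac{6p}{\mu}.
\end{equation}

\paragraph{Step 1: a majorant of the error.}
Call $k$ \emph{high} if $y_{k-1}>z_k+c_0h_k$. This event belongs to $\calA_k$.
The index $0$ is not high, because $y_{-1}=0$ and
$z_0\ge-\sqrt{\lambda\omega}=-\sqrt\lambda\,h_0$. By AS.5, \eqref{holder} and
\eqref{hprop}, the inequality $\phi(\tg_k)\le z_k+\sqrt{2\lambda}\,h_k$ has
conditional probability at least $\frac12+\mu$. When $k$ is high, this
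inequality forces $\xi_k=-1$. Hence
\begin{equation}\label{drift}
\E_k[\xi_k]\le-2\mu\qquad\text{if $k$ is high.}
\end{equation}
For any $k$, let $j=j(k)$ be the last index not exceeding $k$ that is not
high, and set
\[
\eta_k=\max_{j\le l\le k}h_l,\qquad
H_k=\sum_{l=j+1}^kh_l,\qquad
Y_k=y_k-y_j+\mu H_k+c\,\eta_k.
\]
AS.2 and \eqref{hprop} give
$|\overline g_k-\overline g_j|\le\beta L\sum_{l=j+1}^k\sigma_l\le\lambda\eta_kH_k$.
Therefore, by \eqref{holder},
\[
|z_k-z_j|\le\sqrt{2\lambda\eta_kH_k}\le\frac\mu2H_k+\frac\lambda\mu\eta_k.
\]
As $j$ is not high, $y_j\le z_j+(c_0+1)h_j$. Using \eqref{cineq}, we obtain
\begin{equation}\label{anchor}
y_j-z_k\le\frac\mu2H_k+\Big(c-\frac{6p}{\mu}\Big)\eta_k,
\end{equation}
and in particular
\begin{equation}\label{major}
y_k-z_k\le Y_k\qquad\text{for all }k.
\end{equation}

\paragraph{Step 2: the majorant before the sample is drawn.}
If $k$ is not high, set $\bar Y_k=Y_k=c\,h_k$. If $k$ is high, then
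$j(k)=j(k-1)$, and we set
\[
\bar Y_k=y_{k-1}-y_j+\mu H_{k-1}+c\,\eta_k,
\qquad\text{so that}\qquad
Y_k=\bar Y_k+h_k(\xi_k+\mu).
\]
In both cases $\bar Y_k$ and $\eta_k$ are $\calA_k$-measurable.

Let $k$ be high. Then $y_{k-1}\ge z_k+\mu h_k$, and \eqref{anchor} gives
\begin{equation}\label{Ylow}
\bar Y_k\ge\frac\mu2H_k+\frac{6p}{\mu}\,\eta_k.
\end{equation}
Choose $l\in\{j,\ldots,k\}$ with $h_l=\eta_k$, and let $t=k-l+1$. By
\eqref{hprop}, each of $h_l,\ldots,h_k$ is at least $\eta_k/\sqrt t$. Thus
$H_k+\eta_k\ge\eta_k\sqrt t$ and $h_k(H_k+\eta_k)\ge\eta_k^2$. With
\eqref{Ylow}, this shows that
\begin{equation}\label{two}
\varepsilon_k:=\frac{h_k}{\bar Y_k}\le\frac{\mu}{6p}\le\frac1{12}
\qquad\text{and}\qquad
h_k\bar Y_k\ge\frac\mu2\,\eta_k^2
\qquad\text{if $k$ is high.}
\end{equation}
In particular, $\bar Y_k$ and $Y_k$ are positive for every $k$.

\paragraph{Step 3: a potential.}
Let $\Phi_k=Y_k^6/\eta_k^2$, $\bar\Phi_k=\bar Y_k^6/\eta_k^2$ and
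$\Phi_{-1}=0$. We claim that
\begin{equation}\label{jump}
\bar\Phi_k\le\max[\Phi_{k-1},b_k].
\end{equation}
If $k$ is not high, then $\bar\Phi_k=c^6h_k^4\le b_k$. If $k$ is high and
$\eta_k=\eta_{k-1}$, then $\bar\Phi_k=\Phi_{k-1}$. In the remaining case, $k$
is high and $\eta_k=h_k>\eta_{k-1}$. Let $X=y_{k-1}-y_j+\mu H_{k-1}$. If
$X\le2ch_k$, then $0<\bar Y_k\le3ch_k$, so $\bar\Phi_k\le b_k$. If $X>2ch_k$,
the function $\eta\mapsto(X+c\eta)^6/\eta^2$ decreases on $(0,h_k]$, so
$\bar\Phi_k\le\Phi_{k-1}$. This proves \eqref{jump}.

Now let $k$ be high, so that
$\Phi_k=\bar\Phi_k(1+\varepsilon_k(\xi_k+\mu))^6$. Hoeffding's lemma
\cite{Hoe63} states that $\E[\exp(t\xi)]\le\exp(t\,\E[\xi]+t^2/2)$ for any
random variable $\xi\in[-1,1]$ and any real $t$. We apply it conditionally
with $t=6p\varepsilon_k$. Using \eqref{drift} and \eqref{two}, we find
\[
\big(\E_k[\Phi_k^p]\big)^{1/p}
\le\bar\Phi_k\exp\big(-6\mu\varepsilon_k+18p\,\varepsilon_k^2\big)
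\le\bar\Phi_k\exp(-3\mu\varepsilon_k)
\le\bar\Phi_k(1-2\mu\varepsilon_k),
\]
where the last step uses $\exp(-3x)\le1-2x$ on $[0,\frac14]$. Define
$a_k=2\mu\varepsilon_k\bar\Phi_k$ if $k$ is high, and $a_k=0$ otherwise. Then
$a_k$ is $\calA_k$-measurable and, for every $k$,
\begin{equation}\label{contract}
a_k+\big(\E_k[\Phi_k^p]\big)^{1/p}\le\bar\Phi_k.
\end{equation}
When $k$ is high, \eqref{two} gives $a_k\ge\mu^2\bar Y_k^4$ and
$Y_k\le\frac98\bar Y_k$, so that $Y_k^4\le2a_k/\mu^2$. Otherwise
$Y_k^4=c^4h_k^4\le b_k$. In both cases,
\begin{equation}\label{Yfour}
Y_k^4\le\frac{2a_k}{\mu^2}+b_k.
\end{equation}

\paragraph{Step 4: summation.}
Let $A_k=\sum_{l=0}^ka_l$, with $A_{-1}=0$, and let $D=\sum_{l=0}^Nb_l$ and
$Z_k=A_k+\Phi_k$. The conditional Minkowski inequality, \eqref{contract} and
\eqref{jump} give
\[
\big(\E_k[Z_k^p]\big)^{1/p}\le A_{k-1}+\bar\Phi_k\le\max[Z_{k-1},A_{k-1}+b_k].
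\]
Since $Z_{k-1}\ge A_{k-1}$, it follows that, for $k\le N$,
\[
\E_k[Z_k^p]-Z_{k-1}^p\le(A_{k-1}+b_k)^p-A_{k-1}^p\le p\,b_k\,(A_N+D)^{p-1}.
\]
We take expectations, sum over $k$ and apply H\"older's inequality to obtain
\[
\Lp{A_N}^p\le\E[Z_N^p]\le p\,\Lp{D}\big(\Lp{A_N}+\Lp{D}\big)^{p-1}.
\]
If $\Lp{A_N}>2p\Lp{D}$, this inequality and $(1+\frac1{2p})^{p-1}<2$ would
give $\Lp{A_N}<2p\Lp{D}$, a contradiction. Thus $\Lp{A_N}\le2p\Lp{D}$.
Combining this bound with \eqref{major}, \eqref{Yfour} and \eqref{hprop}
yields
\begin{equation}\label{oneside}
\Lp{\sum_{k=0}^N\max[0,y_k-z_k]^4}\le\frac{5p}{\mu^2}\Lp{D}
\le\frac{10\,p\,(3c)^6\omega^2}{\mu^2}\Lp{\sum_{k=0}^N\sigma_k^2}.
\end{equation}

\paragraph{Step 5: back to the gradient.}
AS.5 and Step 1b of the filter are unchanged when $g$, $\tg$ and $y$ all
change sign. Hence \eqref{oneside} also holds with
$\phi(\underline g_k)-y_k$ in place of $y_k-z_k$.

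We now restore the index $i$. Let $z$ be the point of
$[\phi(\underline g_{i,k}),\phi(\overline g_{i,k})]$ nearest to $y_{i,k}$, and
let $d_{i,k}=|y_{i,k}-z|$. Then $z|z|=\alpha g_{i,k}$ for some
$\alpha\in[1/\beta,\beta]$. If $d_{i,k}\le|z|/4$, then $y_{i,k}=tz$ for some
$t\in[\frac34,\frac54]$. In this case $\hg_{i,k}=t^2\alpha g_{i,k}$ with
$t^2\alpha\in[1/(2\beta),2\beta]$, and so $e_{i,k}=0$. Otherwise
$|z|<4d_{i,k}$ and $|y_{i,k}|<5d_{i,k}$, whence
\[
e_{i,k}\le\big|\,y_{i,k}|y_{i,k}|-z|z|\,\big|\le(|y_{i,k}|+|z|)\,d_{i,k}\le9\,d_{i,k}^2.
\]
Thus $e_{i,k}^2\le81\,d_{i,k}^4$ in all cases. Adding \eqref{oneside} over the
two sides and the $n$ components, we conclude that
\[
\Lp{W_N}\le1620\cdot24^6\;\frac{n\,p\,\omega^2(p+\lambda)^6}{\mu^8}\Lp{\sum_{k=0}^N\sigma_k^2}.
\]
Since $1620\cdot24^6\le(6\cdot10^5)^2$, this implies \eqref{filterbound}.
\hfill$\Box$

\end{document}
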